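# How close can exploration distributions come to instance optimality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, He and Sutherland introduced Generic-GP, a class of kernelized bandit algorithms whose exploration bonus is scaled by a weight drawn from an *exploration distribution*. They proved a worst-case regret bound of $\tilde O(\gamma_T\sqrt T)$. We determine how far this can be improved on individual instances at a finite horizon. Our benchmark is the least regret that an algorithm tailored to the instance can certify. One data-dependent choice of weights, with enlarged regularization, comes within a factor $O(\gamma_T^2)$ of this benchmark for every kernel, arm set and reward function. This factor is optimal up to logarithms among Generic-GP algorithms whose weights are nonnegative with constant probability. With the original unit regularization, every such algorithm can suffer regret $\tilde\Omega(\sqrt T)$ where polylogarithmic regret is achievable.

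## 1 Introduction

In a kernelized bandit problem, a learner makes $T$ noisy queries to an unknown function $f^*$ in a reproducing kernel Hilbert space (RKHS). Each query costs the amount by which its value falls short of the maximum. The Generic-GP algorithm of Hu, He and Sutherland [1] queries a maximizer of $\hat f_{t-1}+w_tg_{t-1}$, where $\hat f_{t-1}$ estimates $f^*$ and $g_{t-1}$ measures its uncertainty. The scalar $w_t$ comes from an exploration distribution that may depend on the history. Many choices give regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain.

Some instances are much easier than this bound suggests. For example, a few pulls of a clearly bad arm may reveal which of two similar arms is best. Standard upper confidence bound (UCB) algorithms miss this opportunity [2]. A data-dependent weight could seize it, but that weight is a single number shared by all arms. We ask whether one number per round suffices to exploit every easy instance.

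Always pulling the optimal arm has zero regret, so the comparison needs a restriction. We let the competitor know $f^*$, but require it to stay within its regret budget even if that knowledge is wrong. It may halt when it detects a discrepancy. We call the least sufficient budget $\mathrm{OPT}_T(f^*)$.

**Preview of the upper bound.** Priced-UCB is a Generic-GP algorithm with $w_t\ge1$ in every round. For a fixed norm bound and confidence level, its regret is

$$O\Big(\min\big\{\gamma_T^2\,\mathrm{OPT}_T(f^*),\ \gamma_T\sqrt T\big\}\Big).$$

The bound has no additive term and needs no gap assumption (Theorem 1). For the squared exponential kernel, it gives instance optimality up to a polylogarithmic factor.

**Preview of the lower bounds.** On one pair of instances, regularization $\lambda$ forces a factor $\tilde\Omega(\lambda\gamma_T)$ over the benchmark. On the same pair, $\lambda\ll\gamma_T$ forces regret $\tilde\Omega(\sqrt{T/\gamma_T})$ unless almost all weights are negative (Theorem 2). The best compromise is the factor $\gamma_T^2$. Even outside Generic-GP, a factor $\tilde\Omega(\sqrt{\gamma_T})$ is unavoidable (Theorem 3).

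## 2 Preliminaries

**Bandit learning.** The arm set $\mathcal X\subset\mathbb R^d$ is compact. In round $t$ the learner pulls $X_t$ and observes $Y_t=f^*(X_t)+\varepsilon_t$. The noise is conditionally $1$-sub-Gaussian in the upper bound. It is independent standard Gaussian in the benchmark and the lower bounds. For a maximizer $x_*$ of $f^*$, write

$$\Delta(x)=f^*(x_*)-f^*(x),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta(X_t).$$

**RKHS.** The kernel $K$ is continuous with $K(x,x)\le1$, and $\|f^*\|\le D$. Put $\phi(x)=K(\cdot,x)$ and $\|h\|_A^2=\langle h,Ah\rangle$. For a regularization parameter $\lambda\ge1$, define

$$V_t=\sum_{s\le t}\phi(X_s)\phi(X_s)^\top,\qquad \overline V_t=\lambda I+V_t,\qquad \hat f_t=\overline V_t^{-1}\sum_{s\le t}Y_s\phi(X_s).$$

The uncertainties of a value and of a difference are

$$\sigma_t(x)=\|\phi(x)\|_{\overline V_t^{-1}},\qquad \sigma_t(x,x')=\|\phi(x)-\phi(x')\|_{\overline V_t^{-1}}.$$

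**RKHS complexity.** Let $\gamma_T(\lambda)$ be the supremum of $\frac12\log\det(I+V_T/\lambda)$ over arm sequences, and let $\gamma_T=\gamma_T(1)$. The linear kernel has $\gamma_T\le\frac d2\log(1+T)$. The squared exponential kernel has $\gamma_T=O(\log^{d+1}T)$ [3].

**Generic-GP.** In round $t$ the algorithm draws $w_t\in\mathbb R$ from a history-dependent distribution. It then pulls a maximizer of

$$\hat f_{t-1}(x)+w_t\beta_t\sigma_{t-1}(x),\qquad \beta_t=\sqrt{\log\big(4\det(I+V_{t-1}/\lambda)\big)}+\sqrt\lambda D.\tag{1}$$

The algorithm of [1] has $\lambda=1$. Other values amount to running it with kernel $K/\lambda$ and norm bound $\sqrt\lambda D$. If (1) is constant in $x$, the algorithm pulls a default arm supplied with the arm set. Other ties are broken arbitrarily.

## 3 Related Work

A shared random multiplier also appears in RandUCB [4], and Whitehouse et al. [5] enlarge $\lambda$ to improve worst-case bounds. Wang and Zhang [6] and Xu [7] separate UCB with prescribed schedules from the minimax rate. Ben Yahmed et al. [8] show that small fixed multipliers can fail on a polygon. Our lower bounds allow the multiplier to depend on all the data.

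Lattimore and Szepesvári [2] determine the asymptotically optimal regret for finite-armed linear bandits. They also show that standard optimism can miss it by an arbitrary factor. Their example, two similar arms and one informative arm, is the starting point of our construction. Later algorithms attain the asymptotic optimum with instance-dependent lower-order terms [9, 10, 11]. Finite-horizon instance-dependent bounds have been obtained through experimental design [12] and for Matérn kernels [13]. We know of no earlier purely multiplicative guarantee covering all kernels, arm sets, functions and horizons.

Our benchmark borrows from policy certificates [14] and from certified Lipschitz optimization [15]. Our algorithm borrows from information-directed sampling [16, 9]: its padded gaps are a variant of those in [9], although we do not square them. Bonuses proportional to the variance appear in [17], and gap-weighted designs in [18].

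## 4 Instance Optimality of Generic-GP

Section 4.1 defines the benchmark and Section 4.2 gives the algorithm. Section 4.3 states the bounds, and Section 4.4 draws their consequences.

### 4.1 Certified regret

A *certifier* is a possibly randomized bandit algorithm that may halt before any pull. A budget $B>0$ is *certifiable* for $f$ if some certifier has both of the following properties.

1. When the reward function is $f$, it makes all $T$ pulls with probability at least $0.9$.
2. For every reward function $g$ with $\|g\|\le9D$, the regret under $g$ of the pulls it makes is at most $B$ with probability at least $0.9$.

We define $\mathrm{OPT}_T(f)$ as the infimum of the certifiable budgets.

**Remarks.** The certifier may be designed for $f$ and need not be a Generic-GP algorithm. Suppose an algorithm announces before each pull a bound $U_t$ on $\mathrm{Reg}_t$, and that for each $g$ above these bounds all hold with probability $0.9$. Halting when $U_t>B$ shows that $\mathrm{OPT}_T(f)$ is at most the $0.9$-quantile of $\max_tU_t$ under $f$. The benchmark therefore lies below every such guarantee, whether worst-case or data-dependent.

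### 4.2 Priced-UCB algorithm

Fix $\delta\in(0,1/2]$. Choose $\lambda\ge1$ and $\Gamma$ with

$$\lambda D^2\ \ge\ \Gamma\ \ge\ 2\gamma_T(\lambda)+2\log(1/\delta).\tag{2}$$

Set $b=4\sqrt\lambda D$ and $\tau=\Gamma/T$. Below, $\hat f=\hat f_{t-1}$ and $\sigma=\sigma_{t-1}$.

> **Algorithm 1 (Priced-UCB).** In each round $t=1,\dots,T$:
>
> 1. Take $\hat x\in\arg\max_x\hat f(x)$ and compute $\xi_t=\max_x\{\hat f(x)-\hat f(\hat x)+b\,\sigma(x,\hat x)\}$.
> 2. Form the padded gaps $\widetilde\Delta_t(x)=\hat f(\hat x)-\hat f(x)+\xi_t$.
> 3. Compute the price $\eta_t=\min_x\widetilde\Delta_t(x)/(\sigma^2(x)+\tau)$ and a minimizer $y_t$.
> 4. Pull a maximizer of (1) with $w_t=\max\{1,\ 2\eta_t\sigma(y_t)/\beta_t\}$.

**Remarks.** The price is the least estimated regret per unit of information. Each exploration distribution is a point mass in $[1,\infty)$, so the optimism condition of [1] holds with probability one.

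### 4.3 Regret bounds

**Theorem 1.** *Assume (2). For every $f^*$ with $\|f^*\|\le D$, with probability at least $1-\delta$, Priced-UCB satisfies*

$$\mathrm{Reg}_T\le\min\Big\{14400\,\lambda D^2\,\Gamma\cdot\mathrm{OPT}_T(f^*),\ \ 36D\sqrt{\lambda\Gamma T}\Big\}.$$

*Proof sketch; see Appendix B for details.* The regret is at most $9\Gamma\max_t\eta_t$. A high price means that every cheap arm is uninformative about the remaining uncertainty. This produces two functions $f^*\pm h$ that favor different arms and that no certifier with a small budget can distinguish from $f^*$. Hence $\eta_t\le100b^2\,\mathrm{OPT}_T(f^*)$. ∎

The next theorem shows that both the factor $\lambda D^2\Gamma$ and the requirement $\lambda D^2\ge\Gamma$ are needed, up to logarithms. From now on, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Let $D\ge120$, let $T\ge16$ be even, and let $m\ge C\log\log T$ be an integer. Put*

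$$d=m(\lfloor\log_4T\rfloor+1)+3,\qquad L=D+\sqrt{d\log(1+T)+14},\qquad \bar B=4800L^2/D.$$

*There are a finite arm set in the unit ball of $\mathbb R^d$, with the linear kernel, and functions $f_+,f_-$ of norm at most $D$ with $\mathrm{OPT}_T(f_\pm)\le\bar B$, for which the following holds. For every $\lambda\ge1$ and every Generic-GP algorithm, there is $f^*\in\{f_+,f_-\}$ such that, with probability at least $1/3$:*

*(a) $\mathrm{Reg}_T\ge c\min\{\lambda D^2m\bar B,\ D\sqrt T/L\}$.*

*(b) $\mathrm{Reg}_T\ge c\,pD\sqrt T/L$, provided that $\lambda D^2\le cm$ and every exploration distribution gives mass at least $p\ge80/T$ to $[0,\infty)$.*

*Proof sketch; see Appendix C for details.* Only one arm, the probe, distinguishes $f_+$ from $f_-$. A shared weight cannot select it until $m$ decoys of larger variance have been sampled, at a cost proportional to $\lambda m$. If $\lambda$ is small, these samples fill $\hat f$ with noise. The noise makes some slightly suboptimal arms look better than the optimum, although the norm bound rules them out. The decoys come at many scales, so sampling enough to remove the noise at one scale introduces it at another. ∎

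**Theorem 3.** *Let $D\ge120$, $m\ge32$ and $T\ge(16Dm^2)^2$. There is a finite arm set in the unit ball of $\mathbb R^{m+1}$, with the linear kernel, with the following property. Every bandit algorithm has $\mathrm{Reg}_T\ge c\sqrt m\,\mathrm{OPT}_T(f^*)$ with probability at least $2/3$, for some $f^*$ of norm at most $D$.*

The proof is in Appendix D.

### 4.4 Concrete consequences

We treat $D$, $\delta$ and $p$ as fixed, with $D\ge120$ in the lower bounds.

**Upper bound.** The choice $\Gamma=2\gamma_T+2\log(1/\delta)$ and $\lambda=\max\{1,\Gamma/D^2\}$ satisfies (2). When $\gamma_T\ge1$, Theorem 1 gives the bound previewed in Section 1. For the squared exponential kernel on any compact set, the factor over $\mathrm{OPT}_T$ is $O(\log^{2d+2}T)$.

**Corollary 4 (any regularization).** *Let $T$ be large and even, and let $\log T\le m\le T^{1/8}$. Consider any Generic-GP algorithm with $\lambda\ge1$ whose exploration distributions give mass at least $p$ to $[0,\infty)$. On one of the instances of Theorem 2, with probability at least $1/3$,*

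$$\mathrm{Reg}_T\ \ge\ c\,m^2\bar B\ =\ \Omega\Big(\frac{\gamma_T^2}{\log^4T}\,\mathrm{OPT}_T(f^*)\Big).$$

*Proof.* Each of $\gamma_T$, $L^2$ and $\bar B$ is $O(m\log^2T)$, so $m^2\bar B=o(\sqrt T/L)$. Use part (b) when its condition on $\lambda$ holds, and part (a) otherwise. ∎

**Unit regularization.** Take $m=\lceil\log T\rceil$ and $\lambda=1$. For large $T$, part (b) gives regret $\Omega(\sqrt T/\log^{3/2}T)$. This covers all four concrete algorithms of [1], as well as every data-dependent choice of nonnegative weights. On the same instances, Priced-UCB has regret $O(\log^9T)$.

## 5 Conclusion and Future work

One weight per round suffices to come within $O(\gamma_T^2)$ of the best certifiable regret on every instance. Under the conditions of Corollary 4, no choice of weights improves this factor by more than logarithms in the worst case over kernels.

The lower bound leaves open time-varying regularization, values $\lambda<1$, and weights that are negative in almost every round. The upper bound asks the certifier to be valid on a ball of radius $9D$, and we have not optimized this constant. For unrestricted algorithms, the best factor lies between $\tilde\Omega(\sqrt{\gamma_T})$ and $O(\gamma_T^2)$.

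---

Appendix A collects standard tools. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Useful facts

**Fact 1 (self-normalized bound [19, 5]).** Let $a_1,a_2,\dots$ be predictable vectors in a separable Hilbert space, and let $A_t=\sum_{s\le t}a_sa_s^\top$. With probability at least $1-\delta$, for all $t$,

$$\Big\|\sum_{s\le t}\varepsilon_sa_s\Big\|^2_{(\lambda I+A_t)^{-1}}\le\log\det(I+A_t/\lambda)+2\log(1/\delta).$$

Taking $a_s=\phi(X_s)$ gives

$$\|\hat f_t-f^*\|_{\overline V_t}\le\sqrt{2\gamma_t(\lambda)+2\log(1/\delta)}+\sqrt\lambda D.$$

**Fact 2 (elliptical potential [19, 5]).** For $\lambda\ge1$, we have $\sum_{t\le T}\sigma_{t-1}^2(X_t)\le4\gamma_T(\lambda)$.

**Fact 3 (change of measure).** Assume standard Gaussian noise. Let $A$ be an event determined by an algorithm's internal randomness and its first $k$ observations. If $\sum_{s\le k}h(X_s)^2\le\kappa$ on $A$, then

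$$\mathbb P_f(A)^2\le e^\kappa\,\mathbb P_{f+h}(A).$$

*Proof.* Write $h_s=h(X_s)$, with $h_s=0$ after halting. The likelihood ratio of $\mathbb P_f$ to $\mathbb P_{f+h}$ is $\Lambda=\exp\sum_{s\le k}(h_s^2/2-h_s\varepsilon_s)$. Cauchy–Schwarz gives $\mathbb P_f(A)^2\le\mathbb P_{f+h}(A)\,\mathbb E_f[\mathbf 1_A\Lambda]$. The last factor is at most $e^\kappa\,\mathbb E_f\exp\sum_{s\le k}(-h_s\varepsilon_s-h_s^2/2)=e^\kappa$. ∎

## B Proof of Theorem 1

By (2), $\beta_t\le b/2$. By Fact 1, with probability at least $1-\delta$ we also have $\|\hat f_{t-1}-f^*\|_{\overline V_{t-1}}\le b/2$ for all $t\le T$. Fix such a history and a round $t$, and drop time indices. The definition of $\xi$ gives

$$\widetilde\Delta(x)\ge\xi\ge0,\qquad b\,\sigma(x,\hat x)\le\widetilde\Delta(x)\qquad\text{for all }x.\tag{3}$$

Let $\bar x$ attain the maximum defining $\xi$, so that $b\,\sigma(\bar x,\hat x)=\widetilde\Delta(\bar x)$.

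**Lemma 1.** *Every arm satisfies $\widetilde\Delta(x)\le2(\Delta(x)+\xi)$ and $\Delta(x)+\Delta(\hat x)\le\frac32\widetilde\Delta(x)$.*

*Proof.* By (3), the estimate $\hat f(\hat x)-\hat f(x)=\widetilde\Delta(x)-\xi$ has error at most $\widetilde\Delta(x)/2$. Hence

$$\tfrac12\widetilde\Delta(x)-\xi\le\Delta(x)-\Delta(\hat x)\le\tfrac32\widetilde\Delta(x)-\xi.$$

The left inequality gives the first claim. At $x=x_*$ it also gives $2\Delta(\hat x)\le\xi$. Adding this to the right inequality gives the second claim. ∎

**Lemma 2.** *The pulled arm satisfies $\widetilde\Delta(X_t)\le2\eta(\sigma^2(X_t)+\tau)$.*

*Proof.* Put $u=2\eta\sigma(y)$. For every $x$,

$$u\sigma(x)-\widetilde\Delta(x)\le2\eta\sigma(y)\sigma(x)-\eta(\sigma^2(x)+\tau)\le\eta(\sigma^2(y)-\tau),$$

with equality at $x=y$. So $y$ maximizes $\hat f+u\sigma$, and every maximizer $x$ has $\widetilde\Delta(x)=\eta(\sigma^2(x)+\tau)$. This settles the case $u\ge\beta$.

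If $u<\beta$, then $X_t$ maximizes $\hat f+\beta\sigma$. Adding the optimality inequalities of $X_t$ and $y$ shows that $\sigma(X_t)\ge\sigma(y)$. Comparing $X_t$ with $\hat x$ and using (3) gives

$$\widetilde\Delta(X_t)-\xi\le\beta\,\sigma(X_t,\hat x)\le\widetilde\Delta(X_t)/2.$$

Thus $\widetilde\Delta(X_t)\le2\xi\le2\widetilde\Delta(y)\le2\eta(\sigma^2(X_t)+\tau)$. ∎

**Lemma 3.** *The price satisfies $\eta\le b/\sqrt\tau$ and $\eta\le100b^2\,\mathrm{OPT}_T(f^*)$.*

*Proof.* We have $\widetilde\Delta(\hat x)\le\widetilde\Delta(\bar x)\le b(\sigma(\bar x)+\sigma(\hat x))$. So some $x\in\{\bar x,\hat x\}$ has $\widetilde\Delta(x)\le2b\sigma(x)$. The first bound follows from $\sigma^2(x)+\tau\ge2\sigma(x)\sqrt\tau$.

For the second, suppose that $B$ is certifiable for $f^*$ and that $\eta>100b^2B$. Since $b\ge1$ and $\Gamma\ge1$, we have $\xi=\widetilde\Delta(\hat x)\ge\eta\tau>4B/T$. Therefore $n=\lfloor4B/\xi\rfloor+1$ is at most $T$. Define

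$$h=\frac{2b}{\sigma(\bar x,\hat x)}\,\overline V^{-1}\big(\phi(\bar x)-\phi(\hat x)\big).$$

Then $h(\bar x)-h(\hat x)=2\widetilde\Delta(\bar x)$ and $\|h\|_{\overline V}=2b$. In particular $\|h\|\le8D$, so $\|f^*\pm h\|\le9D$. The definition of $\eta$ and Lemma 1 give

$$h(x)^2\le4b^2\sigma^2(x)\le8b^2(\Delta(x)+\xi)/\eta\qquad\text{for all }x.\tag{4}$$

Hold $h$ and $n$ fixed, and run the certifier on fresh data. Let $A$ be the event that it makes at least $n$ pulls and that its first $n$ arms $x_1,\dots,x_n$ have total gap at most $B$ under $f^*$. Then $\mathbb P_{f^*}(A)\ge0.8$. These arms depend on only $n-1$ observations. On $A$, inequality (4) and $(n-1)\xi\le4B$ yield

$$\sum_{s<n}h(x_s)^2\le40b^2B/\eta<0.4.$$

Let $A_\pm\subseteq A$ be the part of $A$ on which these arms have total gap above $B$ under $f^*\pm h$. Validity of the certifier gives $\mathbb P_{f^*\pm h}(A_\pm)\le0.1$. By Fact 3, $\mathbb P_{f^*}(A_\pm)\le\sqrt{0.1e^{0.4}}<0.39$.

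Some outcome therefore lies in $A\setminus(A_+\cup A_-)$. For that outcome,

$$n(f^*+h)(\bar x)\le\sum_{s\le n}(f^*+h)(x_s)+B,\qquad n(f^*-h)(\hat x)\le\sum_{s\le n}(f^*-h)(x_s)+B.$$

Adding these inequalities and applying Lemma 1 gives

$$2\widetilde\Delta(\bar x)\le\Delta(\bar x)+\Delta(\hat x)+2B/n\le\tfrac32\widetilde\Delta(\bar x)+2B/n.$$

Thus $\xi\le\widetilde\Delta(\bar x)\le4B/n<\xi$, a contradiction. ∎

By Lemmas 1 and 2 and Fact 2,

$$\mathrm{Reg}_T\le3\sum_{t\le T}\eta_t\big(\sigma_{t-1}^2(X_t)+\tau\big)\le9\Gamma\max_{t\le T}\eta_t.$$

Substituting the two bounds of Lemma 3 proves the theorem. ∎

## C Proof of Theorem 2

### C.1 Constructing the instance

Let $J=\lfloor\log_4T\rfloor+1$. Take an orthonormal basis of $\mathbb R^d$ consisting of $e_0,z,z'$ and $e_{j,i}$ for $0\le j<J$ and $1\le i\le m$. The vectors with first index $j$ form *block $j$*. Set

$$\alpha=\frac1{4L},\qquad\alpha_j=2^{-j}\alpha,\qquad\zeta=\frac{10^{-4}}{L\sqrt T},\qquad f_\pm=\frac D2(e_0\pm z).$$

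Let $\mathcal V_j$ be the set of vectors supported on block $j$ with all entries $\pm1/(2\sqrt m)$. The arms are listed below, and the default arm is $x_+$.

| Name | Arms |
|---|---|
| Candidates | $x_\pm=e_0/2\pm\zeta z$ |
| Lures | $x+\zeta(v\pm z'-30e_0)$, for a candidate $x$ and $v\in\bigcup_j\mathcal V_j$ |
| Probe | $\alpha z/2$ |
| Decoy pairs | $\pm\alpha_je_{j,i}$ |
| Zero arm | $0$ |

Candidates and lures are *main arms*. Each has the form $e_0/2+\zeta a$ with $\|a\|\le31$. The probe and the decoys are *side arms*.

Under $f_\pm$ the unique optimal arm is $x_\pm$. Every other arm has gap at least $\zeta D$, and every decoy has gap at least $D/4$.

### C.2 Bounding the certified regret

We describe a certifier for $f_+$; the one for $f_-$ is symmetric.

1. Pull $x_+$ once. Halt unless the reward is within $4$ of $D/4$.
2. Pull the probe $\lceil576/(\alpha D)^2\rceil$ times. Halt unless the average reward exceeds $\alpha D/8$.
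3. Pull $x_+$ in all remaining rounds.

The procedure ends earlier if it reaches round $T$. With probability at least $0.99$, the first noise has magnitude at most $3$ and the average probe noise has magnitude below $\alpha D/8$. Work on this event. Under $f_+$ the certifier does not halt.

Now let $\|g\|\le9D$. The first pull costs at most $18D$, and all arms other than main arms have $|g|\le9/4$. If the first test passes, then $|g(x_+)-D/4|\le7$ and $\langle g,e_0\rangle\ge D/2-16\ge0.36D$. Since $\|v\pm z'\|<1.12$ and $9\cdot1.12<30\cdot0.36$, each lure is worse than its candidate.

A candidate is therefore optimal, and each probe pull costs at most $D/2$. If the second test passes, then $\langle g,z\rangle>0$, so $x_+$ is optimal. Using $\alpha D\le1/4$, the total regret is at most

$$18D+\frac{577}{2\alpha^2D}\le\frac{300}{\alpha^2D}=\bar B.$$

### C.3 Describing the estimator

Fix $f^*\in\{f_+,f_-\}$ and run the Generic-GP algorithm. At the start of a round, write $\theta$ for the vector $\hat f_{t-1}$ and $\sigma$ for $\sigma_{t-1}$. With $u=w_t\beta_t$, the index is

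$$I(x)=\langle\theta,x\rangle+u\sigma(x).$$

Let $\mathcal M$ be the set of earlier rounds in which a main arm $X_s=e_0/2+\zeta a_s$ was pulled. Put $n=|\mathcal M|$ and $\mu=\min\{1,n/\lambda\}$. Let $n_{j,i}$ count earlier pulls of the pair $\pm\alpha_je_{j,i}$, and define

$$k_j=\lambda/\alpha_j^2,\qquad N_{j,i}=k_j+n_{j,i},\qquad N=\min_{j,i}N_{j,i}.$$

We call $N_{j,i}$ the *load* of the pair.

Draw in advance an independent standard Gaussian random walk $S_{j,i}$ for each pair. Generate the noise of a decoy pull as the next increment of its walk, multiplied by the sign of the decoy. By symmetry this has the correct law.

Let $\mathcal E$ be the event that the following hold throughout the $T$ rounds.

- **(E1)** $\|\theta-f^*\|_{\overline V}\le L\sqrt\lambda$, and hence $\|\theta-f^*\|\le L$.
- **(E2)** $|\sum_{s\in\mathcal M}\varepsilon_s|\le4n$ and $\|\sum_{s\in\mathcal M}\varepsilon_sa_s\|\le31L\sqrt{2n}$.
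- **(E3)** In each block $j$, at least $c_1m$ walks satisfy $|S_{j,i}(k)|\ge\sqrt{k_j}$ for all integers $k\in[k_j,15k_j]$.

We check that $\mathbb P(\mathcal E)\ge0.99$ for an absolute constant $c_1>0$. Fact 1 with $\delta=10^{-3}$ gives (E1). Applied with unit regularization to $a_s/31$ in main rounds, it also gives the second part of (E2). The first part fails with probability at most $2\sum_{n\ge1}e^{-8n}<10^{-3}$.

For (E3), a walk exceeds $7\sqrt{k_j}$ at time $\lceil k_j\rceil$ with probability at least $\mathbb P(\mathcal N(0,1)\ge7)$. By Kolmogorov's inequality, it then moves by at most $6\sqrt{k_j}$ until time $15k_j$ with probability at least $22/36$. Call the product of these probabilities $2c_1$. A Chernoff bound shows that (E3) fails with probability at most $Je^{-c_1m/4}$, which is below $10^{-3}$ when $C$ is large.

Lemmas 4–7 all hold on $\mathcal E$.

**Lemma 4.** *Let $W$ be the diagonal matrix obtained from $\overline V$ by replacing each main pull with $e_0/2$.*

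*(i) $0.99\|x\|_{W^{-1}}\le\sigma(x)\le1.01\|x\|_{W^{-1}}$ for all $x\in\mathbb R^d$.*

*(ii) There is a vector $q$ with $\|q\|\le0.01\lambda\mu$ such that*

$$(\lambda+\alpha_j^2n_{j,i})\,\theta_{j,i}=\alpha_jS_{j,i}(n_{j,i})+q_{j,i},\qquad\lambda\theta_{z'}=q_{z'}.$$

*If the probe has not yet been pulled, then also $\lambda\theta_z=q_z$.*

*(iii) The $e_0$-coordinate satisfies $9\mu\le\theta_0\le D$.*

*Proof.* (i) The norm $\|h\|_{\overline V}$ is the Euclidean length of $(\sqrt\lambda h,\langle X_1,h\rangle,\dots,\langle X_{t-1},h\rangle)$. The replacement moves this vector by at most $31\zeta\sqrt T\|h\|\le0.004\|h\|_W$. Passing to dual norms proves the claim.

(ii) With residuals $r_s=Y_s-\langle\theta,X_s\rangle$, the normal equations read $\lambda\theta=\sum_sr_sX_s$. They give the stated identities for $q=\zeta\sum_{s\in\mathcal M}r_sa_s$. By (E1) and Cauchy–Schwarz,

$$\sum_{s\in\mathcal M}|\langle f^*-\theta,X_s\rangle|\le L\min\{n,\sqrt{n\lambda}\}.$$

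Together with (E2), this gives

$$\|q\|\le75\zeta L\min\{n,\sqrt{n\lambda}\}\le75\zeta L\sqrt T\min\{n,\lambda\}\le0.01\lambda\mu.$$

(iii) The $e_0$-coordinate of the normal equations is

$$\Big(\lambda+\frac n4\Big)\theta_0=\frac{nD}8+\frac12\sum_{s\in\mathcal M}\varepsilon_s+\frac\zeta2\sum_{s\in\mathcal M}\langle f^*-\theta,a_s\rangle+q_0.$$

The last three terms have total magnitude at most $3n\le nD/40$. The claim follows from $0.8\mu\le n/(\lambda+n/4)\le4$ and $D\ge120$. ∎

Call a candidate with the larger estimated reward the *leader*. Its estimate is at least $\theta_0/2\ge4.5\mu$. For $n\ge1$, part (i) gives

$$\frac{0.99}{\sqrt{4\lambda+n}}\le\sigma(x_\pm)\le\frac{1.02}{\sqrt n},\qquad\frac{0.99}{\sqrt{N_{j,i}}}\le\sigma(\pm\alpha_je_{j,i})\le\frac{1.01}{\sqrt{N_{j,i}}}.\tag{5}$$

In each decoy pair, one arm has a nonnegative estimate. So when $u\ge0$, some decoy has index at least $0.99u/\sqrt N$.

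### C.4 Determining which arms can be pulled

**Lemma 5.** *From the first pull of a side arm onward, $n\ge k_0/2$. From the first pull of the probe onward, $N\ge3k_0$.*

*Proof.* Until a nonzero arm is pulled, $I(x)=u\|x\|/\sqrt\lambda$. The first nonzero pull is therefore a main arm, and $\mu>0$ afterward.

Suppose a side arm $x$ is pulled, and no side arm on its coordinate has been pulled before. Lemma 4 gives

$$|\langle\theta,x\rangle|\le0.01\mu\|x\|,\qquad0.99\|x\|\le\sqrt\lambda\,\sigma(x)\le\|x\|.$$

If $u\le-\mu\sqrt\lambda$, then $I(x)<0=I(0)$. If $|u|<\mu\sqrt\lambda$, then $I(x)<\mu$, while the leader has index at least $3.5\mu$. Both cases are impossible, so

$$u\ge\mu\sqrt\lambda>0,\qquad I(x)\le1.01\,u\|x\|/\sqrt\lambda.$$

Comparison with the leader, using (5) and $\|x\|\le\alpha$, yields $4\lambda+n\ge0.96k_0$. Hence $n\ge k_0/2$. If $x$ is the probe, comparison with the decoys yields $0.99/\sqrt N\le1.01/(2\sqrt{k_0})$, so $N\ge3k_0$. Both $n$ and $N$ are nondecreasing. ∎

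**Lemma 6.** *Every decoy pair that has been pulled has load at most $2N$.*

*Proof.* Suppose a decoy $x$ is pulled. Since $f^*(x)=0$, (E1) gives

$$|\langle\theta,x\rangle|\le\min\{1/4,\ L\sqrt\lambda\,\sigma(x)\}.$$

Thus $I(x)\ge I(0)$ forces $u\ge-L\sqrt\lambda$. By Lemma 5 and (5), we have $\mu=1$ and $L\sqrt\lambda\,\sigma(x_\pm)\le1/2$. The leader therefore has index at least $4$.

It follows that $u\sigma(x)\ge15/4$, so $u>0$ and $I(x)\le\frac{16}{15}u\sigma(x)$. Since also $I(x)\ge0.99u/\sqrt N$, inequality (5) bounds the load of $x$ by $1.2N$. After the pull this load is at most $1.2N+1\le2N$, and $N$ never decreases. ∎

**Lemma 7.** *Suppose $\lambda D^2\le cm$ for a sufficiently small absolute constant $c$. Once the probe has been pulled, no candidate is pulled in a round with $u\ge0$ and $n\ge5N$.*

*Proof.* We first find a block whose estimate is large. Since $3k_0\le N\le k_0+T$ and $k_j=4^jk_0$, some $j<J$ has $2k_j\le N<8k_j$. Every pair in this block has load at least $2k_j$, so it has been pulled. By Lemma 6, its count lies in $[k_j,15k_j]$.

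Choose $v\in\mathcal V_j$ with the signs of $\theta$ on this block. By (E3) and Lemma 4(ii),

$$\langle\theta,v\rangle\ge\frac{c_1}{32}\sqrt{m/\lambda}-0.01\ge100D.\tag{6}$$

Suppose a candidate $x$ is pulled with $u\ge0$ and $n\ge5N$. By (5), $I(x)\ge0.99u/\sqrt N\ge2u\sigma(x)$. Hence $u\sigma(x)\le\langle\theta,x\rangle\le D$, and Lemma 4(i) gives

$$u\sigma(e_0)\le2.1D.\tag{7}$$

Next we control the variance of a lure. Put $h=\overline V^{-1}x$. On block $j$, the equation $\overline Vh=x$ reads

$$(\lambda+\alpha_j^2n_{j,i})\,h_{j,i}=-\zeta\sum_{s\in\mathcal M}(a_s)_{j,i}\langle X_s,h\rangle.$$

Each $a_s$ has norm at most $1/2$ on this block. Also, $\sum_{s\in\mathcal M}|\langle X_s,h\rangle|\le\sqrt n\,\sigma(x)\le1.02$. So $h$ has norm at most $0.51\zeta/\lambda$ on the block. Since $\|v\|=1/2$,

$$\sigma^2(x+\zeta v)\ge\sigma^2(x)-0.51\zeta^2/\lambda.$$

Lemma 4(i) gives $\sigma^2(z')\ge0.98/\lambda$. By the parallelogram identity, one choice of sign therefore has $\sigma(x+\zeta v\pm\zeta z')\ge\sigma(x)$.

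Let $x'=x+\zeta(v\pm z'-30e_0)$ be the lure with that sign. The triangle inequality, (6), (7) and Lemma 4 give

$$I(x')-I(x)\ge\zeta\big(100D-0.01-30D-63D\big)>0.$$

This contradicts the choice of $x$. ∎

### C.5 Completing the proof

Let $A_\pm$ be the event that, in the first $T/2$ rounds, the probe is never pulled and $x_\pm$ is pulled more than $T/4$ times. These events are disjoint. On $A_+$, the difference $h=f_--f_+$ satisfies $\sum_{t\le T/2}h(X_t)^2\le TD^2\zeta^2\le10^{-8}$. Fact 3 gives

$$\mathbb P_{f_+}(A_+)^2\le1.01\big(1-\mathbb P_{f_-}(A_-)\big).$$

So $\mathbb P_{f_\pm}(A_\pm)\le0.63$ for one of the signs. Let $f^*$ be the corresponding function.

With probability at least $0.36$, the event $\mathcal E$ holds and the corresponding $A_\pm$ fails. If the probe is not pulled in the first half, the regret is then at least $\zeta DT/4$. This is of order $D\sqrt T/L$ and suffices for both parts. It remains to treat the case where the probe is pulled in the first half.

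**Part (a).** By Lemma 5, each pair in block $0$ is pulled at least $2k_0$ times. Therefore

$$\mathrm{Reg}_T\ge2mk_0\cdot\frac D4=\frac{\lambda D^2m\bar B}{600}.$$

**Part (b).** The number of nonnegative weights in the second half stochastically dominates $\mathrm{Bin}(T/2,p)$. It is at least $pT/4$ except with probability $e^{-pT/16}<0.01$.

Let $M$ be the total number of suboptimal pulls and $\bar N$ the final value of $N$. Since $\bar N\ge3k_0$, block $0$ alone gives $M\ge\frac23m\bar N\ge5\bar N+1$, where we take $C\ge9$.

Each candidate pull increases $n$. By Lemma 7, at most $5\bar N+1\le M$ rounds in the second half pull a candidate with a nonnegative weight. Every other round with a nonnegative weight is suboptimal. Hence $pT/4\le2M$, and $\mathrm{Reg}_T\ge\zeta DpT/8$.

Both conclusions hold on an event of probability at least $0.35$. ∎

## D Proof of Theorem 3

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm1/\sqrt m\}^m$ of size at least $e^{m/8}$ whose distinct elements have inner product at most $1/2$. Place it in the span of $e_1,\dots,e_m$, and add an orthogonal unit vector $e_0$. Set $\alpha=1/(4D)$ and $\zeta=1/(10D\sqrt T)$.

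The arms are $x_v=e_0/2+\zeta v$ for $v\in\mathcal C$, together with the probes $\alpha e_1,\dots,\alpha e_m$. Under $f_v=\frac D2(e_0+v)$, the arm $x_v$ is optimal. Every other $x_{v'}$ has gap at least $\zeta D/4$, and every probe has gap at least $D/5$.

**Certifying $f_v$.** Pull $x_v$ once and apply the first test of Appendix C.2. Except with probability $0.01$, passing it implies that some $x_{v'}$ is optimal and that each probe costs at most $D/2$.

Let $g'$ be the projection of the true function onto the span of the probes. If $\|g'-Dv/2\|\le D/4$, then $x_v$ is optimal. Indeed, $\|v-v'\|\ge1$ for $v'\ne v$, so

$$\langle g',v-v'\rangle\ge\tfrac D4\|v-v'\|^2-\tfrac D4\|v-v'\|\ge0.$$

To test this condition, pull each probe $k$ times and let $\bar Y_i$ be its average reward. The statistic $Q=k\sum_i(\bar Y_i-\alpha Dv_i/2)^2$ has mean $m+\nu$ and variance $2m+4\nu$, where $\nu=k\alpha^2\|g'-Dv/2\|^2$. Under $f_v$ we have $\nu=0$, and if the condition fails then $\nu>k/256$.

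Halt if $Q>m+k/512$, and otherwise pull $x_v$ in all remaining rounds. For $k=\lceil C\sqrt m\rceil$, Chebyshev's inequality bounds both error probabilities by $0.05$. Thus $\mathrm{OPT}_T(f_v)=O(Dm^{3/2})$.

**Learning $f_v$.** Fix any algorithm. Let $A_v$ be the event that it makes at most $m^2$ probe pulls and pulls $x_v$ more than $T/2$ times. These events are disjoint, so under $g=De_0/2$ some $v$ has $\mathbb P_g(A_v)\le e^{-m/8}$.

On $A_v$ we have $\sum_t(g-f_v)(X_t)^2\le m/64+1$. Fact 3 gives

$$\mathbb P_{f_v}(A_v)^2\le e^{1-7m/64}<1/9.$$

Outside $A_v$, the regret under $f_v$ is at least $\min\{Dm^2/5,\sqrt T/80\}=Dm^2/5$. This is at least $c\sqrt m\,\mathrm{OPT}_T(f_v)$. ∎
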